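\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\textbf{The minimum GSB divergence estimator and a short proof of its asymptotic normality}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized S-Bregman (GSB) divergences of \cite{bb} bring together several families used in robust inference. The main theorem of that paper states that, in discrete models, the associated estimating equation has a consistent and asymptotically normal sequence of roots. We give a proof of about one page. An exact factorization replaces the usual expansion in the Pearson residuals, and a single contraction then yields the root together with its limit law. The proof applies to every positive exponent of the data density, allows the model to be misspecified, and uses two derivatives of the model instead of three. Our hypotheses follow from those used in the standard proof. An example shows that some control of the sample residuals, which that proof takes for granted, is really needed.
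\end{abstract}

\section{Introduction}

A minimum divergence estimator is judged by its stability under contamination and by the efficiency it gives up in return. The second of these is read off from a central limit theorem. When the data density enters the estimating equation linearly, as for the density power divergence of \cite{bhhj}, the theory of M-estimators supplies that theorem. For the $S$-divergences of \cite{sdiv} and the larger GSB family of \cite{bb}, the relative frequencies enter through a power $A$. This power has to be linearized in infinitely many cells at once, although all but finitely many of them are empty.

The standard treatment goes back to \cite{lindsay}, which deals with disparities. The detailed proof closest to our problem is that of \cite{ghosh}, for $S$-divergences. It proceeds through four preliminary lemmas, an inequality of \cite{lindsay} for Hellinger residuals, a third order expansion of the divergence to obtain consistency, and a further expansion to obtain normality. The discrete results of \cite{pen} and of the recent paper \cite{roy} build on the same argument. For disparities, \cite{kb} goes beyond the existence of a root and studies the minimizer itself.

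Our aim is to prove Theorem 1 of \cite{bb} without this apparatus. We write the increment of the $A$-th power as the increment of the frequency multiplied by the slope of a chord. This slope does not depend on the parameter, so one bound on it controls both the estimating function and its derivative. Two ingredients are borrowed. Summing binomial moment bounds by dominated convergence is a device from \cite{lindsay} and \cite{ghosh}. Solving an estimating equation by a contraction is classical; see \cite{js} and \cite{kuch}.

A word about hypotheses is needed. In \cite{bb} they are left to an Online Supplement, which we have not been able to consult, so we cannot certify a word-for-word match. We state our own assumptions in full and compare them with the GSB form of those in \cite{ghosh}, which are also adopted in \cite{pen} and \cite{roy}.

Section 2 fixes the notation, Section 3 states the theorem and Section 4 proves it. Section 5, which the proof does not use, examines the hypotheses, and Section 6 closes the paper. The contributions are the following.
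\begin{enumerate}
\item Existence, local uniqueness, consistency and asymptotic normality of the root come from two moment estimates and one contraction.
\item Third derivatives and bounds on the ratio of the true and model densities are not required. As a result the Poisson model is covered for every choice of tuning parameters with $A>0$ and finite asymptotic variance.
\item For $A\le 1$ the usual conditions imply ours. For $A>1$ they do so together with a bound on the sample residuals which the usual proof also employs. Without that bound the conclusion can fail for every $A>3/2$.
\end{enumerate}

\section{The minimum GSB divergence estimator}

Let $X_1,\ldots,X_n$ be independent with density $g$ on $\chi=\{0,1,2,\ldots\}$, and let $r_n(x)$ be the proportion of them equal to $x$. The model is $\{f_\theta:\theta\in\Theta\subseteq\mathbb R^p\}$, with score $u_\theta=\nabla\log f_\theta$ and $i_\theta=-\nabla u_\theta$. As in \cite{bb}, both $g$ and $f_\theta$ are positive on $\chi$. Unmarked sums run over $\chi$, the argument $x$ is often omitted, and $|\cdot|$ is the Euclidean or operator norm.

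Given $\alpha\ge-1$ and $\lambda,\beta\in\mathbb R$, put $A=1+\lambda(1-\alpha)$ and $B=1+\alpha-A$. The GSB divergence is
\[
D^*(g,f)=\sum\left\{\psi(g^A)-\psi(f^A)-(g^A-f^A)\psi'(f^A)\right\},\qquad
\psi(y)=e^{\beta y}+\frac{y^{1+B/A}}{B},
\]
with a limit understood when $B=0$. We take $A>0$, as the definition of the extended Bregman divergence in \cite{bb} requires; otherwise the empty cells leave the estimating equation undefined. Set
\[
H(t)=A^2t^{2A}\psi''(t^A)=(A+B)t^{A+B}+A^2\beta^2e^{\beta t^A}t^{2A},
\]
\[
v_\theta=H(f_\theta)/f_\theta,\qquad w_\theta=f_\theta^{1-A}v_\theta u_\theta .
\]
The gradient of the $x$-th term of $D^*(g,f_\theta)$ is $m_\theta=(f_\theta^A-g^A)w_\theta/A$. We write $\Psi(\theta)=\sum m_\theta$. Replacing $g$ by $r_n$ gives the estimating equation of \cite{bb},
\begin{equation}\label{ee}
\Psi_n(\theta):=\frac1A\sum\left(f_\theta^A-r_n^A\right)w_\theta=0 .
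\end{equation}

Let $\theta^g$ be the best fitting parameter, at which $D^*(g,f_\theta)$ attains a finite minimum, and define
\[
J_g=\sum\nabla m_{\theta^g},\qquad \varphi=g^{A-1}w_{\theta^g},\qquad V_g=\mathrm{Var}_g\,\varphi(X).
\]
These are the matrices of \cite{bb}. Indeed, with $\delta=g/f_\theta-1$ and $K(\delta)=\{(1+\delta)^A-1\}/A$, we have $m_\theta=-K(\delta)H(f_\theta)u_\theta$. Hence, at $\theta=\theta^g$,
\[
\varphi=K'(\delta)v_\theta u_\theta,\qquad
J_g=\sum\left[gK'(\delta)v_\theta u_\theta u_\theta^T+K(\delta)\left\{H(f_\theta)i_\theta-f_\theta H'(f_\theta)u_\theta u_\theta^T\right\}\right],
\]
and writing out $H$ gives the expressions displayed there.

\section{Asymptotic properties of the estimator}

Define the chord slope
\[
q_n(x)=\int_0^1\left\{(1-t)g(x)+t\,r_n(x)\right\}^{A-1}dt .
\]
Then $(r_n^A-g^A)/A=(r_n-g)q_n$, and therefore
\begin{equation}\label{key}
\Psi_n(\theta)=\Psi(\theta)-\sum(r_n-g)\,q_n\,w_\theta .
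\end{equation}
By the strong law, $q_n(x)\to g^{A-1}(x)$ almost surely for each $x$. We call a non-random function $b\ge g^{A-1}$ a \emph{slope bound} if $\sup_x q_n(x)/b(x)=O_P(1)$. An explicit one is always available.

\begin{lemma}\label{slope}
If $A\le1$, then $b=g^{A-1}$ is a slope bound. If $A>1$, then $b(x)=\{(1+x)^2g(x)\}^{A-1}$ is a slope bound.
\end{lemma}

\begin{proof}
For $A\le1$, dropping $t\,r_n$ from the integrand gives $q_n\le g^{A-1}/A$. For $A>1$ we have $q_n\le\max(r_n,g)^{A-1}\le(1+Z_n)^{A-1}b$, where $Z_n=\sum r_n(x)/\{(1+x)^2g(x)\}$ has mean $\pi^2/6$.
\end{proof}

We assume the following on an open ball $\omega\subseteq\Theta$ centred at $\theta^g$.
\begin{enumerate}
\item[(A1)] For each $x$, $f_\theta(x)$ is twice continuously differentiable in $\theta$.
\item[(A2)] The non-random function $\Psi$ is continuously differentiable, $\Psi(\theta^g)=0$ and $\nabla\Psi(\theta^g)=J_g$, and this matrix is non-singular.
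\item[(A3)] With $W(x)=\sup_{\theta\in\omega}|\nabla w_\theta(x)|$, some slope bound $b$ satisfies
\[
\sum\sqrt g\;b\,|w_{\theta^g}|<\infty,\qquad \sum g\,b\,W<\infty .
\]
\end{enumerate}
The two equalities in (A2) hold whenever $D^*(g,f_\theta)$ can be differentiated twice term by term. With the $b$ of Lemma \ref{slope}, (A3) asks only for the convergence of two explicit series.

\begin{theorem}\label{main}
Under (A1)--(A3), there is a consistent sequence $\hat\theta_n$ which, with probability tending to one, is the only root of Equation (\ref{ee}) in a fixed neighbourhood of $\theta^g$. It satisfies
\[
\sqrt n\,(\hat\theta_n-\theta^g)=J_g^{-1}\frac1{\sqrt n}\sum_{i=1}^n\left\{\varphi(X_i)-E_g\varphi\right\}+o_P(1)
\ \xrightarrow{d}\ N_p\left(0,J_g^{-1}V_gJ_g^{-1}\right).
\]
\end{theorem}

By the uniqueness, every consistent sequence of roots has this limit. Putting $\delta=0$ in the formulas of Section 2 gives the result at the model.

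\begin{corollary}
If in addition $g=f_\theta$ with $\theta=\theta^g$, the limiting covariance matrix is $J^{-1}VJ^{-1}$, where
\[
J=\sum f_\theta v_\theta u_\theta u_\theta^T,\qquad
V=\sum f_\theta v_\theta^2u_\theta u_\theta^T-\zeta\zeta^T,\qquad
\zeta=\sum f_\theta v_\theta u_\theta .
\]
\end{corollary}

\section{Proof of the theorem}

Since $g^A\le gb\le\sqrt g\,b$, (A3) shows that $\sum g^Aw_\theta$ converges absolutely at $\theta^g$ and that its differentiated series converges uniformly on $\omega$. The sum $\sum r_n^Aw_\theta$ has finitely many non-zero terms. Thus $\Psi_n$ is continuously differentiable, and the series in (\ref{key}) can be differentiated term by term. Also $E_g|\varphi|^2\le(\sum\sqrt g\,|\varphi|)^2<\infty$. All statistics below are measurable because $\chi^n$ is countable.

\medskip\noindent\textbf{Step 1: two moment estimates.} We claim that
\[
R_n=\sqrt n\sum(r_n-g)(q_n-g^{A-1})w_{\theta^g}
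\qquad\text{and}\qquad
\Delta_n=\sup_\omega|\nabla\Psi_n-\nabla\Psi|
\]
tend to zero in probability. For $L\ge1$, let $I_n$ be the indicator of the event that $q_n\le Lb$ on all of $\chi$. As $b$ is a slope bound, $\limsup_nP(I_n=0)$ is arbitrarily small for large $L$. It is therefore enough to treat $I_nR_n$ and $I_n\Delta_n$ for fixed $L$.

We have $E(r_n-g)^2\le g/n$ and $E|r_n-g|\le2g$. The Cauchy--Schwarz inequality and (\ref{key}) give
\begin{align}
E\,I_n|R_n|&\le\sum\sqrt g\,|w_{\theta^g}|\left\{E\,I_n(q_n-g^{A-1})^2\right\}^{1/2},\label{e1}\\
E\,I_n\Delta_n&\le L\sum b\,W\min\left(2g,\sqrt{g/n}\right).\label{e2}
\end{align}
The last factor in (\ref{e1}) is at most $Lb$, and it tends to zero for each $x$ by bounded convergence. So in both series each term tends to zero, and (A3) provides a summable majorant. Dominated convergence proves the claim.

Now put $d_n=-J_g^{-1}\Psi_n(\theta^g)$. By (\ref{key}), the equality $\Psi(\theta^g)=0$, the symmetry of $J_g$ and the central limit theorem,
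\begin{equation}\label{clt}
\sqrt n\,d_n=J_g^{-1}\left[\frac1{\sqrt n}\sum_{i=1}^n\{\varphi(X_i)-E_g\varphi\}+R_n\right]
\xrightarrow{d}N_p\left(0,J_g^{-1}V_gJ_g^{-1}\right).
\end{equation}

\medskip\noindent\textbf{Step 2: a contraction.} The roots of (\ref{ee}) are the fixed points of $T_n(\theta)=\theta-J_g^{-1}\Psi_n(\theta)$, and $T_n(\theta^g)=\theta^g+d_n$. On a closed ball in $\omega$ of radius $\rho$ about $\theta^g$, the map $T_n$ has Lipschitz constant at most $\epsilon(\rho)+|J_g^{-1}|\Delta_n$, where
\[
\epsilon(\rho)=\sup_{|\theta-\theta^g|\le\rho}\left|J_g^{-1}\{J_g-\nabla\Psi(\theta)\}\right|\longrightarrow0\qquad(\rho\to0).
\]
Fix such a ball with $\rho>0$ and $\epsilon(\rho)\le1/4$. With probability tending to one, $|J_g^{-1}|\Delta_n\le1/4$ and $|d_n|\le\rho/2$. On this event $T_n$ maps the ball into itself with Lipschitz constant at most $1/2$. By Banach's theorem it has exactly one fixed point $\hat\theta_n$ there. Off the event, define $\hat\theta_n$ arbitrarily.

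On the event, $|\hat\theta_n-\theta^g|\le|d_n|+\frac12|\hat\theta_n-\theta^g|$, so that $|\hat\theta_n-\theta^g|\le2|d_n|$. This gives consistency. The Lipschitz bound on the ball of radius $2|d_n|$ then gives
\[
|\hat\theta_n-\theta^g-d_n|=|T_n(\hat\theta_n)-T_n(\theta^g)|
\le2|d_n|\left\{\epsilon(2|d_n|)+|J_g^{-1}|\Delta_n\right\}=o_P(n^{-1/2}).
\]
Together with (\ref{clt}), this proves Theorem \ref{main}. \qed

\section{The regularity conditions and some examples}

\subsection{Comparison with the usual conditions}

We now check that the brevity of the proof does not come from stronger hypotheses. Apart from identifiability and the support conditions, assumptions (SA1)--(SA7) of \cite{ghosh} read as follows once the weight $f_\theta^\alpha$ is replaced by its GSB counterpart $v_\theta$. The series $\Psi(\theta^g)$ and $J_g$ are understood to converge absolutely.
\begin{enumerate}
\item[(C1)] $f_\theta(x)$ is three times differentiable on $\omega$, and $J_g$ is positive definite.
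\item[(C2)] $\sum\sqrt g\,v_\theta\left(|u_\theta|+|u_\theta|^2+|\nabla u_\theta|\right)$ is bounded on $\omega$.
\item[(C3)] $v_\theta\left(|u_\theta|^3+|u_\theta||\nabla u_\theta|+|\nabla^2u_\theta|\right)\le M(x)$ on $\omega$, where $\sup_\omega\sum(g+f_\theta)M<\infty$.
\item[(C4)] $(g/f_\theta)^{A-1}\le C$ for all $x\in\chi$ and $\theta\in\omega$.
\end{enumerate}
The proof in \cite{ghosh} also uses a uniform bound for $K'$ between the sample and population residuals, both at $\theta^g$ and at intermediate points of $\omega$; see Equations (13) and (28) of its arXiv version. That bound is attributed there to the strong law, which does not give uniformity in $x$. We record a weak form of it separately, and need it only for $A>1$.
\begin{enumerate}
\item[(C5)] If $A>1$, then $\sup_{x\in\chi,\,\theta\in\omega}r_n(x)/f_\theta(x)=O_P(1)$.
\end{enumerate}

\begin{proposition}\label{compare}
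Conditions (C1)--(C5) imply (A1)--(A3). In particular, (C1)--(C4) suffice when $A\le1$.
\end{proposition}

\begin{proof}
Assumption (A1) is immediate. Put $b=C\inf_\omega f_\theta^{A-1}$, so that $b\ge g^{A-1}$ by (C4). This is a slope bound, by Lemma \ref{slope} if $A\le1$, and by (C5) and $q_n\le\max(r_n,g)^{A-1}$ if $A>1$.

Write $\lesssim$ for an inequality up to a constant free of $x$ and $\theta$. Both terms of $H$ are non-negative, and differentiating each gives $|tH'(t)|+|t^2H''(t)|\lesssim H(t)$ on $(0,1]$. For any fixed real $a$, the product rule and (C3) therefore yield
\begin{equation}\label{der}
|\nabla(f_\theta^av_\theta u_\theta)|\lesssim f_\theta^av_\theta\left(|u_\theta|^2+|\nabla u_\theta|\right),\qquad
|\nabla^2(f_\theta^av_\theta u_\theta)|\lesssim f_\theta^aM .
\end{equation}
Take $a=1-A$, and use $bf_\theta^{1-A}\le C$ and the mean value inequality. This gives
\[
b\,|w_{\theta^g}|\lesssim v_{\theta^g}|u_{\theta^g}|,\qquad
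b\,W\lesssim v_{\theta^g}\left(|u_{\theta^g}|^2+|\nabla u_{\theta^g}|\right)+M,
\]
so (A3) follows from (C2) and (C3).

Next, (\ref{der}) with $a=1$ and $a=1-A$, together with (C4), gives $|\nabla^2m_\theta|\lesssim(f_\theta+g)M$. Integrating along a segment and summing, we get $\sum|\nabla m_\theta-\nabla m_{\theta'}|\lesssim|\theta-\theta'|$. Hence $\sum|\nabla m_\theta|$ is bounded and $\sum\nabla m_\theta$ is continuous on $\omega$. A second integration gives the same conclusions for $m_\theta$. Fubini's theorem along segments now shows that $\nabla\Psi=\sum\nabla m_\theta$ and $\nabla D^*(g,f_\theta)=\Psi(\theta)$. As $\theta^g$ is an interior minimum, $\Psi(\theta^g)=0$, and (A2) holds.
\end{proof}

\begin{remark}\label{threehalves}
For $1<A\le3/2$, (C5) can be dropped if the series in (C2) converges with the supremum over $\omega$ taken inside. The verification of (A2) did not use (C5), and now $\sum g^{A-1/2}(|w_{\theta^g}|+W)<\infty$ by (C4) and (\ref{der}). Since $|q_n-g^{A-1}|\le|r_n-g|^{A-1}$, Jensen's inequality gives
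\[
E(q_n-g^{A-1})^2\le\min\left(2g,\sqrt{g/n}\right)^{2A-2}.
\]
So the right side of (\ref{e1}) tends to zero even with $I_n$ replaced by $1$. The Cauchy--Schwarz inequality gives $E\Delta_n\le3n^{-1/2}\sum g^{A-1/2}W\to0$. The rest of Section 4 is unchanged.
\end{remark}

\subsection{Examples}

\begin{example}(Poisson Model): Let $f_\theta$ be the Poisson density with mean $\theta$. Let $g$ be a finite mixture of Poisson densities, as in the simulations of \cite{bb}, and suppose that $\theta^g>0$ and $J_g\ne0$. On $(0,1]$, $H(t)$ lies between two positive multiples of $t^\tau$, where $\tau=1+\alpha$ if $\beta=0$, $\tau=2A$ if $\alpha=-1$, and $\tau=\min(1+\alpha,2A)$ otherwise.

On a small ball $\omega$, both $x!\,g(x)$ and $x!\,f_\theta(x)$ lie between $c^{-1-x}$ and $c^{1+x}$ for some $c>1$, while $u_\theta$ and $\nabla u_\theta$ are $O(1+x)$. Take $b$ from Lemma \ref{slope}. Then, for some $c_1$ and uniformly on $\omega$,
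\[
\sqrt g\,b\,|w_{\theta^g}|=O\left(c_1^x\,(x!)^{1/2-\tau}\right),\qquad
g\,b\,W+|m_\theta|+|\nabla m_\theta|=O\left(c_1^x\,(x!)^{-\tau}\right).
\]
Hence (A1)--(A3) hold whenever $\tau>1/2$. At the model this range cannot be enlarged, since $E_g\varphi^2$ is comparable to $\sum g^{2\tau-1}u_{\theta^g}^2$, which diverges for $\tau\le1/2$. By contrast, (C4) fails at the model for every $A\ne1$, because $g/f_\theta=e^{\theta-\theta^g}(\theta^g/\theta)^x$.
\end{example}

The next example shows that no proof can obtain the theorem for all $A$ from (C1)--(C4) alone. It also shows that the value $3/2$ in Remark \ref{threehalves} is sharp.

\begin{example}\label{heavy}(A Heavy-Tailed Model): Let $\alpha=\beta=0$ and $A=1+\lambda>3/2$; this includes Pearson's chi-square. Choose $s$ with $\max(2,A)<s<2A-1$, and let $\pi_j$, $j\ge0$, be probabilities proportional to $(1+j)^{-s}$. Put
\[
f_\theta(2j)=\theta\pi_j,\qquad f_\theta(2j+1)=(1-\theta)\pi_j\qquad(0<\theta<1),\qquad g=f_{1/2}.
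\]
On $\omega=(1/4,3/4)$ the score, its derivatives and $g/f_\theta$ are bounded. Moreover $v_\theta=1$, $\sum\sqrt g<\infty$ and $J_g=V_g=4$. So (C1)--(C4) hold, even with the supremum inside the series in (C2). We show that no sequence of roots is $\sqrt n$-consistent.

For $e=0,1$ let $S_e=\sum_jr_n^A(2j+e)\pi_j^{1-A}$. Equation (\ref{ee}) becomes $S_0\theta^{-A}=S_1(1-\theta)^{-A}$, so any root satisfies
\[
\frac{|S_0-S_1|}{S_0+S_1}=\frac{|\theta^A-(1-\theta)^A|}{\theta^A+(1-\theta)^A}\lesssim\left|\theta-\tfrac12\right|.
\]
Subadditivity of $t^{1/A}$ gives $E(S_0+S_1)^{1/A}\le\sum_j\pi_j^{1/A}<\infty$. A $\sqrt n$-consistent root would therefore force $S_0-S_1=O_P(n^{-1/2})$.

Let $Y_i=\lfloor X_i/2\rfloor$. Since $nP(Y_1\ge n^{1/(s-1)})$ has a limit $\mu\in(0,\infty)$, the probability that exactly one $Y_i$ is at least $n^{1/(s-1)}$ tends to $\mu e^{-\mu}$. That observation contributes $\pm n^{-A}\pi_{Y_i}^{1-A}$ to $S_0-S_1$, which in absolute value is at least $c\,n^{-(s-A)/(s-1)}$ for some $c>0$. Given all the $Y$'s and the other observations, the two signs are equally likely. Hence
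\[
\liminf_{n\to\infty}P\left(|S_0-S_1|\ge c\,n^{-(s-A)/(s-1)}\right)\ge\tfrac12\mu e^{-\mu}>0 .
\]
As $(s-A)/(s-1)<1/2$, the difference $S_0-S_1$ is not $O_P(n^{-1/2})$.
\end{example}

\section{Concluding remarks}

The GSB estimating equation is affine in $r_n^A$, so its non-linear dependence on the data can be placed in one factor $q_n$ that is free of the parameter. After that, the asymptotic theory needs only the first two binomial moments. The particular form of $w_\theta$ plays no part in Section 4. The same proof therefore serves for any extended Bregman divergence of \cite{bb} whose generator is three times continuously differentiable on $(0,\infty)$, under (A1)--(A3).

One question about the older conditions remains. For $A\le1$, (C1)--(C4) are sufficient, and for $A>3/2$ Example \ref{heavy} shows that they are not. In between, we have obtained the conclusion from (C1)--(C4) by adding either (C5) or the domination in Remark \ref{threehalves}. We do not know whether both additions can be avoided.

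\end{document}
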